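# Monotone Quantum Tilted Losses: Classification and Large-Sample Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential tilting turns an expectation value into a tunable loss. A quantum system can be tilted at the level of measurement outcomes or at the level of the state, and the two choices disagree whenever the observable does not commute with the state. We determine all quantum losses that are normalized, law invariant, additive over independent systems, and monotone in the observable. Each is a unique mixture of *smeared tilted losses*, which average the observable over the flow generated by the state and then apply the state-level tilt. The only new quantum parameter is a positive-definite function describing that average. This extends the theorem of Mu, Pomatto, Strack and Tamuz on monotone additive statistics to noncommuting observables. The same losses decide a quantum form of first-order stochastic dominance in large samples, and no smaller closed family does. Finally, we show that a data-processing requirement removes the smearing, and that the outcome-level tilted loss violates monotonicity at a rate equal to the Golden–Thompson gap.

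## I. Introduction

Tunable objectives are a common tool in variational quantum optimization. Conditional Value-at-Risk (CVaR) [1] and Gibbs objectives [2] both replace the mean energy by a quantity that emphasizes one tail of the spectrum. Qiu, Lumbreras, Li and Rebentrost [3] organized such objectives around the Quantum Tilted Loss (QTL) $\mathcal L_\gamma$. They compared it with a state-level loss $\mathcal L^c_\gamma$ associated with the quantum Esscher transform [4]:

$$
\mathcal L_\gamma(O,\rho)=\frac1\gamma\log\operatorname{Tr}(e^{\gamma O}\rho),\qquad
\mathcal L^c_\gamma(O,\rho)=\frac1\gamma\log\operatorname{Tr}e^{\log\rho+\gamma O}.
$$

Both are additive over independent systems, and both reduce to the classical entropic risk when $[O,\rho]=0$. This raises the question of what the complete list of quantum tilted losses is.

Classical risk theory shows how to make the question precise. Mu, Pomatto, Strack and Tamuz [5] proved that a normalized, law-invariant statistic of bounded random variables is monotone and additive over independent sums exactly when it is a mixture of entropic risks. Their proof rests on stochastic dominance between sums of many independent copies, studied earlier by Aubrun and Nechita [6]. For observables, monotonicity has a direct meaning: adding a positive semidefinite penalty must not lower the loss.

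Existing quantum classifications concern comparisons between states. Wilming, Gallego and Eisert axiomatized the relative entropy [7], and Bunth and Vrana constructed monotones for state transformations with symmetry [8]. Using Fritz's theory of preordered semirings [9], Haapasalo [10] showed that additive monotones are mixtures over an abstract spectrum, which must then be identified in each application. Most recently, Roy [11] classified the additive quantum Rényi divergences as unique mixtures of limits of complex-interpolation constructions. That classification assumes data processing under channels. Our axioms involve no channels, no convexity and no continuity in the state, and they lead to a different family.

In this work, we identify that family in closed form. The main contributions are the following.

- **A classification of monotone additive quantum losses.** Every such loss is a unique mixture of losses $\mathcal L^g_\gamma$, indexed by a tilt $\gamma$ and a positive-definite function $g$ (Theorem 4).
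- **A criterion for large-sample dominance.** The inequalities between the $\mathcal L^g_\gamma$ decide when many copies of one quantum cost dominate many copies of another (Theorem 5).
- **The position of the two known tilts.** The state-level loss is the monotone envelope of the QTL in large samples, and data processing selects it within the family (Section IV).

## II. Smeared Tilted Loss

### A. Notations and preliminaries

Hilbert spaces are finite dimensional and logarithms are natural. We write $\preceq$ for the operator order, $S$ for the von Neumann entropy, and $D$ for the Umegaki relative entropy.

A *pair* $x=(O,\rho)$ consists of a Hermitian observable and a state on the same space. It is *full rank* if $\rho$ is. Products and mixtures of pairs are

$$
xx'=(O\otimes I+I\otimes O',\ \rho\otimes\rho'),\qquad
\bigoplus_i p_ix_i=\Big(\bigoplus_iO_i,\ \bigoplus_ip_i\rho_i\Big),
$$

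where $p$ is a finite probability vector. We write $x^n=(O^{(n)},\rho^{\otimes n})$. The one-dimensional pair with value $c$ is $u^c$, so multiplying by $u^c$ adds $c$ to the observable.

If $\rho\succ0$ and $\log\rho=\sum_a a\,\Pi_a$ is its spectral decomposition, the frequency components [12] of an operator are

$$
O_\omega=\sum_{a-a'=\omega}\Pi_aO\Pi_{a'},\qquad\text{so that}\qquad \rho^{it}O\rho^{-it}=\sum_\omega e^{i\omega t}O_\omega .
$$

The component $O_0$ is the pinching of $O$. The pinching inequality [13] states that $X\preceq NX_0$ for $X\succeq0$, where $N$ is the number of distinct eigenvalues of $\rho$. In dimension $d$, the spectrum $\Lambda_n$ of $\log\rho^{\otimes n}$ satisfies $|\Lambda_n|\le(n+1)^d$.

### B. Definition and properties

**Definition 1 (Admissible loss).** A real function $\Phi$ on pairs is *admissible* if it has the following properties.

1. *Normalization:* $\Phi(cI,\rho)=c$.
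2. *Additivity:* $\Phi(xx')=\Phi(x)+\Phi(x')$.
3. *Monotonicity:* $O\preceq O'$ implies $\Phi(O,\rho)\le\Phi(O',\rho)$.
4. *Law invariance:* $\Phi(\bigoplus_ip_ix_i)$ depends only on the total probability assigned to each unitary equivalence class of the pairs $x_i$.

The last axiom makes the choice of basis and the labels of classical branches irrelevant. On commuting pairs it says that only the outcome distribution matters. The mean, CVaR, $\mathcal L_\gamma$ and $\mathcal L^c_\gamma$ all satisfy it. It excludes distortions such as $\operatorname{Tr}(\rho^2O)/\operatorname{Tr}\rho^2$.

Let $\mathcal G$ be the set of functions $g:\mathbb R\to\mathbb C$ with $g(0)=1$ such that every finite matrix $(g(a-a'))_{a,a'}$ is positive semidefinite. Continuity is not required. Since $|g|\le1$, the set $\mathcal G$ is compact under pointwise convergence. Its elements of constant modulus one are the *characters*, which satisfy $\chi(a+a')=\chi(a)\chi(a')$.

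**Definition 2 (Smeared tilted loss).** For $g\in\mathcal G$, $\rho\succ0$ and real $\gamma\ne0$, set

$$
O^g=\sum_\omega g(\omega)O_\omega,\qquad
\mathcal L^g_\gamma(O,\rho)=\frac1\gamma\log\operatorname{Tr}e^{\log\rho+\gamma O^g}.
$$

At $\gamma=-\infty,0,+\infty$ the values are $\lambda_{\min}(O^g)$, $\operatorname{Tr}(\rho O)$ and $\lambda_{\max}(O^g)$, respectively. For singular $\rho$, first compress $O$ to the support of $\rho$.

The choice $g\equiv1$ gives $\mathcal L^c_\gamma$, and extends it to these limiting cases. The indicator function of $\{0\}$ gives the QTL of the pinched observable, $\mathcal L_\gamma(O_0,\rho)$. The Gibbs variational principle yields

$$
\mathcal L^g_\gamma(O,\rho)=\max_\tau\Big\{\operatorname{Tr}(\tau O^g)-\frac1\gamma D(\tau\|\rho)\Big\},\qquad 0<\gamma\le\infty, \tag{1}
$$

where $\tau$ ranges over states on the support of $\rho$. Negative tilts follow from $\mathcal L^g_{-\gamma}(O,\rho)=-\mathcal L^g_\gamma(-O,\rho)$.

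**Lemma 3 (Basic properties).**

1. *Admissibility:* every $\mathcal L^g_\gamma$ is admissible.
2. *Mixtures:* $\mathcal L^g_\gamma(\bigoplus_ip_ix_i)=\frac1\gamma\log\sum_ip_ie^{\gamma\mathcal L^g_\gamma(x_i)}$, understood as a limit at $\gamma=0,\pm\infty$.
3. *Continuity:* for each pair $x$, the map $(\gamma,g)\mapsto\mathcal L^g_\gamma(x)$ is continuous on $[-\infty,\infty]\times\mathcal G$.
4. *Redundancy:* $\mathcal L^g_\gamma=\mathcal L^{g'}_{\gamma'}$ if and only if $\gamma=\gamma'$ and either $\gamma=0$ or $g'=\chi g$ for a character $\chi$.

The proof is in Appendix A.

### C. Thermodynamic interpretation

By Bochner's theorem, a continuous $g\in\mathcal G$ is the characteristic function of a random time $t$. In that case $O^g=\mathbb E[\rho^{it}O\rho^{-it}]$. For a Gibbs state $\rho\propto e^{-\beta H}$, this is the Heisenberg evolution of $O$ read with an imprecise clock, and

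$$
\mathcal L^g_{-\beta}(O,\rho)=F(H+O^g)-F(H),\qquad F(H)=-\beta^{-1}\log\operatorname{Tr}e^{-\beta H}.
$$

The loss is therefore the free-energy cost of a time-averaged perturbation.

A qubit shows the roles of the two parameters. For $\rho_\omega\propto e^{\omega\sigma_z/2}$,

$$
\mathcal L^g_\gamma(\sigma_x,\rho_\omega)=\frac1\gamma\log\frac{\cosh\sqrt{\omega^2/4+\gamma^2|g(\omega)|^2}}{\cosh(\omega/2)} . \tag{2}
$$

Here $\gamma$ sets the attitude toward risk, while $|g(\omega)|$ sets how much of a coherent fluctuation at frequency $\omega$ counts as risk.

## III. Classification and Large-Sample Dominance

Let $\Omega$ be the set of distinct functions $\mathcal L^g_\gamma$, with the topology of pointwise convergence. By Lemma 3 it is a compact Hausdorff space.

**Theorem 4 (Classification of admissible losses).** *A loss $\Phi$ is admissible if and only if there is a Radon probability measure $\mu$ on $\Omega$ such that, for every pair,*

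$$
\Phi(O,\rho)=\int_\Omega\mathcal L^g_\gamma(O,\rho)\,d\mu .
$$

*The measure $\mu$ is unique.*

On commuting pairs $g$ drops out, leaving the representation of [5] for finitely supported random variables. Uniqueness shows that no smeared loss is a mixture of the others.

Theorem 4 follows from a comparison theorem. For full-rank pairs, write $x\trianglelefteq y$ if $y$ can be reached from $x$ through finitely many full-rank pairs by steps of two kinds:

- raising the observable in the operator order;
- passing between two mixtures identified by law invariance.

On commuting pairs this is first-order stochastic dominance. Indeed, a monotone coupling supplies such steps. Conversely, each step preserves or stochastically raises the outcome distribution of the pinched observable.

**Theorem 5 (Large-sample dominance).** *For full-rank pairs $x,y$, the following are equivalent.*

1. *$\mathcal L^g_\gamma(x)\le\mathcal L^g_\gamma(y)$ for all $\gamma\in[-\infty,\infty]$ and $g\in\mathcal G$.*
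2. *For every $\varepsilon>0$, we have $x^n\trianglelefteq u^{\varepsilon n}y^n$ for all sufficiently large $n$.*
3. *$\Phi(x)\le\Phi(y)$ for every admissible $\Phi$.*

*If all inequalities in item 1 are strict, then $x^n\trianglelefteq y^n$ for all sufficiently large $n$. The equivalence fails if item 1 is restricted to any proper closed subset of $\Omega$.*

The main step is to recover $g$ from an abstract loss that combines classical branches exponentially. We show that such a loss is automatically convex in the observable. Its subgradient on many copies is a state, which we treat as a clock. Measuring that state gives posterior distributions for a hidden time, and $g$ is obtained from their characteristic functions. Appendix B gives this argument, and Appendices C and D deduce the two theorems.

## IV. Relations to Other Loss Functions

### A. Relation to the outcome-level QTL

The QTL does not belong to $\Omega$. The obstruction applies to every nonlinear loss computed from the Born distribution.

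**Proposition 6 (Pure states).** *An admissible loss is unchanged when $O$ is compressed to the support of $\rho$. In particular, it equals the expectation value on pure states. The mean is the only admissible loss determined by the Born distribution of $O$.*

Thus a normalized, additive, law-invariant objective must give up monotonicity to reshape a pure-state variational landscape. For the QTL, the size of the violation has an exact rate.

**Proposition 7 (Monotone envelope of the QTL).** *Let $\rho\succ0$ have dimension $d$, and let $0<\gamma<\infty$. Then*

$$
n\mathcal L^c_\gamma(O,\rho)\ \le\ \inf_{X\succeq O^{(n)}}\mathcal L_\gamma(X,\rho^{\otimes n})\ \le\ n\mathcal L^c_\gamma(O,\rho)+\frac d\gamma\log(n+1).
$$

*The upper bound holds for some $X$ commuting with $\rho^{\otimes n}$.*

A positive penalty can therefore lower the QTL per copy by the Golden–Thompson gap $\mathcal L_\gamma-\mathcal L^c_\gamma$ in the limit, and by no more. Both propositions are proved in Appendix A without using the classification.

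### B. Relation to the state-level loss

**Corollary 8 (Quantum extensions of a fixed tilt).** *Let $0<\gamma<\infty$. An admissible $\Phi$ agrees with $\mathcal L_\gamma$ on commuting pairs if and only if its measure is concentrated at tilt $\gamma$. In that case, for $\rho\succ0$,*

$$
\mathcal L_\gamma(O_0,\rho)\le\Phi(O,\rho)\le\mathcal L^c_\gamma(O,\rho)\le\mathcal L_\gamma(O,\rho).
$$

**Corollary 9 (Data processing).** *An admissible $\Phi$ satisfies*

$$
\Phi(\mathcal E^\dagger(O),\rho)\le\Phi(O,\mathcal E(\rho))
$$

*for all channels $\mathcal E$ and all $O,\rho$ if and only if it is a mixture of the losses $\mathcal L^c_\gamma$ with $\gamma\in[0,\infty]$.*

The proofs are in Appendix E. Replacing $O$ by $-O$ gives the versions for negative tilt, with the inequalities reversed. Table I summarizes the comparison.

| Loss | Additive | Monotone in $O$ | Determined by the Born distribution |
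|---|---|---|---|
| Expectation value | Yes | Yes | Yes |
| CVaR, $0<\alpha<1$ | No | No | Yes |
| QTL $\mathcal L_\gamma$, $\gamma\neq0$ | Yes | No | Yes |
| Smeared loss $\mathcal L^g_\gamma$, $\gamma\ne0$, including $\mathcal L^c_\gamma$ | Yes | Yes | No |

*Table I. Structural properties of normalized, law-invariant quantum losses.*

## V. Conclusion and Discussions

We classified the normalized, law-invariant quantum losses that are additive and monotone. The classical tilt remains as one parameter, and noncommutativity adds one more: a time average under the flow generated by the state. At fixed positive tilt, the pinched and state-level losses bound the whole family. These results concern the structure of loss functions and make no claim about trainability or shot complexity.

Three questions remain open.

1. **Finite sample sizes:** Theorem 5 gives no explicit number of copies. A quantitative version should depend on the margin in the inequalities.
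2. **Weaker monotonicity:** The QTL is monotone under penalties that commute with $O$. Classifying losses under that weaker axiom would place both tilts in a single family.
3. **Infinite systems:** The modular flow is defined for faithful normal states on von Neumann algebras, but our proof uses the polynomial bound on $|\Lambda_n|$.

# Supplemental material

## Appendix A: Proof of the elementary properties

### 1. Proof of Lemma 3

*Items 1 and 2.* In any eigenbasis of $\rho$, with eigenvalues $r_j$, the map $O\mapsto O^g$ multiplies the $(j,k)$ entry by $g(\log r_j-\log r_k)$. It is unital, and it is positive by the Schur product theorem. With Eq. (1), this gives normalization and monotonicity.

The same formula shows that smearing acts separately on the terms of $O\otimes I+I\otimes O'$ and on the blocks of a mixture. This gives additivity and item 2. Item 2 and unitary invariance give law invariance. Compression to the support is compatible with each of these operations.

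*Item 3.* The operator $O^g$ depends on finitely many values of $g$. The loss $\mathcal L^c_\gamma$ is 1-Lipschitz in the observable, so it suffices to check continuity in $\gamma$. At zero this follows by differentiating the trace. At $\pm\infty$ it follows from Eq. (1), because $D(\tau\|\rho)$ is bounded.

*Item 4.* If $g'=\chi g$, then $O^{g'}=UO^gU^\dagger$ for the unitary $U=\sum_a\chi(a)\Pi_a$, which commutes with $\rho$. The losses therefore coincide.

Conversely, the loss of a classical fair coin is strictly increasing in $\gamma$, so equal losses have equal tilts. By reflection, assume $\gamma>0$. Scaling $O$ to infinity gives $\lambda_{\max}(O^g)=\lambda_{\max}(O^{g'})$ for every full-rank pair.

Let $b$ be finitely supported on $\mathbb R$, with $b_{-\omega}=\overline{b_\omega}$. For a finite set $\Lambda\subset\mathbb R$, take $\rho\propto\operatorname{diag}(e^a)_{a\in\Lambda}$ and $O=(b_{a-a'})$. The matrices $O^g$ are the finite compressions of convolution by $bg$ on $\ell^2(\mathbb R)$, with counting measure. Take the supremum over $\Lambda$ and apply the Fourier transform of the discrete group $\mathbb R$. This gives

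$$
\max_\chi\sum_\omega b_\omega g(\omega)\chi(\omega)=\max_\chi\sum_\omega b_\omega g'(\omega)\chi(\omega).
$$

Choose $b=\overline{g'}$ on a finite symmetric set $F\ni0$, and $b=0$ elsewhere. The right side is then $\|g'\|^2_{\ell^2(F)}$. Cauchy–Schwarz gives $\|g'\|_{\ell^2(F)}\le\|g\|_{\ell^2(F)}$, and symmetry gives equality. The equality case shows that $g'=\chi g$ on $F$ for some $\chi$. Compactness of the set of characters supplies one $\chi$ for all $F$. ∎

### 2. Proof of Proposition 6

For Hermitian $X$, a projector $P$ and $\varepsilon>0$, put $M=\|X\|+\|X\|^2/\varepsilon$. Bounding the off-diagonal blocks by the arithmetic–geometric mean inequality gives

$$
PXP-\varepsilon P-MP^\perp\ \preceq\ X\ \preceq\ PXP+\varepsilon P+MP^\perp . \tag{A1}
$$

Take $X=O$ and let $P$ be the support projector of $\rho$. The outer operators define mixtures whose second branch has probability zero. By law invariance, additivity and normalization, their losses equal the loss of the compressed pair minus and plus $\varepsilon$. Monotonicity and $\varepsilon\to0$ prove the first claim.

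A pure state has one-dimensional support, which gives the second claim. Every finitely supported distribution is the Born distribution of some observable in a pure state, which gives the third. ∎

### 3. Proof of Proposition 7

For $X\succeq O^{(n)}$, the Golden–Thompson inequality and Lemma 3 give

$$
\mathcal L_\gamma(X,\rho^{\otimes n})\ge\mathcal L^c_\gamma(X,\rho^{\otimes n})\ge n\mathcal L^c_\gamma(O,\rho).
$$

The upper bound uses the pinching method of [14]. Put $R=\rho^{\otimes n}$, $G=e^{\log R+\gamma O^{(n)}}$ and

$$
X=\gamma^{-1}\big(\log(|\Lambda_n|G_0)-\log R\big).
$$

This operator commutes with $R$. Since $G\preceq|\Lambda_n|G_0$ and the logarithm is operator monotone, $X\succeq O^{(n)}$. Finally, $\operatorname{Tr}(Re^{\gamma X})=|\Lambda_n|\operatorname{Tr}G$, which gives the bound. ∎

## Appendix B: Recovering the smearing function

A *weighted pair* is $(O,R)$ with $R\succ0$ of arbitrary trace. Products and frequency components are defined as before, and $(O,R)\oplus(O',R')=(O\oplus O',R\oplus R')$. One-dimensional weighted pairs are written $(c,r)$. Let $H(p)$ denote Shannon entropy.

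**Theorem 10 (Reconstruction).** *Fix $\theta\in[0,\infty)$. Let $f$ be a real function on weighted pairs of positive dimension that is unitarily invariant, additive under products, and monotone in the observable. Suppose that*

$$
f(c,r)=c+\theta\log r,\qquad f\Big(\bigoplus_ix_i\Big)=\max_p\Big\{\sum_ip_if(x_i)+\theta H(p)\Big\}. \tag{B1}
$$

*Then there is a single $g\in\mathcal G$ such that $f=\mathcal L^g_{1/\theta}$ on all full-rank pairs.*

The maximum in (B1) equals $\theta\log\sum_ie^{f(x_i)/\theta}$ for $\theta>0$, and $\max_if(x_i)$ for $\theta=0$. In both cases $f(O+cI,R)=f(O,R)+c$, and

$$
f(\theta\log N-\theta\log R,\ R)=\theta\log\operatorname{Tr}N\qquad\text{if }N\succ0\text{ commutes with }R. \tag{B2}
$$

Throughout this appendix we abbreviate $\mathcal L^g=\mathcal L^g_{1/\theta}$.

### 1. Compression and convexity

**Lemma 11.** *The function $f$ has the following properties.*

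(a) *If $V$ is an isometry with $R'V=VR$, then $f(V^\dagger XV,R)\le f(X,R')$.*

(b) *The map $O\mapsto f(O,R)$ is convex.*

(c) *For every state $\eta$ on a second tensor factor,*

$$
f(X,R\otimes I)\ge f\big(\operatorname{Tr}_2[(I\otimes\eta)X],R\big)+\theta S(\eta).
$$

*Proof.* (a) The projector $P=VV^\dagger$ commutes with $R'$. Apply the lower bound in (A1). By (B1), the value of a direct sum is at least the value of either block. Now let $\varepsilon\to0$.

(b) After shifting, assume $f(A,R)=f(B,R)=0$. For $s\in[0,1]$, apply (a) to the isometry $\psi\mapsto\sqrt s\,\psi\oplus\sqrt{1-s}\,\psi$ on $n$ copies:

$$
nf(sA+(1-s)B,R)\le f\big((A,R)^n\oplus(B,R)^n\big)=\theta\log2 .
$$

Divide by $n$ and let $n\to\infty$.

(c) Work in an eigenbasis of $\eta$, with eigenvalues $\eta_j$. Averaging over diagonal sign unitaries on the second factor removes the off-diagonal blocks of $X$. Convexity and (B1) then give

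$$
f(X,R\otimes I)\ge f\Big(\bigoplus_j(X_{jj},R)\Big)\ge\sum_j\eta_jf(X_{jj},R)+\theta S(\eta).
$$

A second use of convexity completes the proof. ∎

### 2. Lower bounds from a clock

The next lemma turns an affine lower bound for $f$ on one system into a lower bound on every system. Its isometries use an energy ladder as a phase reference, as in [15].

**Lemma 12.** *Suppose that a state $\sigma$, an operator $R\succ0$ and a constant $c$ satisfy*

$$
f(X,R)\ge\operatorname{Tr}(\sigma X)-c\qquad\text{for all Hermitian }X. \tag{B3}
$$

*Let $E\succeq0$ have frequency components $E_\omega$ relative to $R$, with $\operatorname{Tr}(\sigma E_0)>0$. Then*

$$
g(\omega)=\frac{\operatorname{Tr}(\sigma E_\omega)}{\operatorname{Tr}(\sigma E_0)}
$$

*belongs to $\mathcal G$, and $\mathcal L^g\le f$ on all full-rank pairs.*

*Proof.* The numbers $\operatorname{Tr}(\sigma E_\omega)$ are the Fourier coefficients of the nonnegative trigonometric polynomial $t\mapsto\operatorname{Tr}(\sigma R^{it}ER^{-it})$. Hence $g\in\mathcal G$.

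Fix a full-rank pair $(B,\rho)$ and a state $\tau$ on its space. Put

$$
b_\omega=\operatorname{Tr}(\tau B_\omega),\qquad \lambda=f(B,\rho)+\theta D(\tau\|\rho).
$$

By Eq. (1), it suffices to prove $\sum_\omega b_\omega g(\omega)\le\lambda$.

Write $\log R=\sum_{a\in\Lambda}a\,\Pi_a$. On $\mathbb C^\Lambda$, define

$$
K=\sum_aa\,|a\rangle\langle a|,\qquad T=\sum_{a,a'}b_{a-a'}|a\rangle\langle a'|,\qquad k(s)=f\big(s(T-\lambda I),e^K\big).
$$

*Step 1: $k$ is bounded above on $[0,\infty)$.* Write $\log\rho^{\otimes n}=\sum_{q\in\Lambda_n}q\,Q_q$. Let $\Lambda'=\{a-q:a\in\Lambda,\ q\in\Lambda_n\}$, and define $K'$ on $\mathbb C^{\Lambda'}$ in the same way as $K$. The operator

$$
V=\sum_{a,q}|a-q\rangle\langle a|\otimes Q_q
$$

is an isometry satisfying $(e^{K'}\otimes\rho^{\otimes n})V=V(e^K\otimes I)$. For $Z=-\theta K'\otimes I+I\otimes B^{(n)}$, direct multiplication gives

$$
V^\dagger ZV=-\theta K\otimes I+\theta I\otimes\log\rho^{\otimes n}+\sum_{a,a'}|a\rangle\langle a'|\otimes(B^{(n)})_{a-a'} .
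$$

Moreover, $\operatorname{Tr}[\tau^{\otimes n}(B^{(n)})_\omega]=nb_\omega$. Use additivity and (B2), then Lemma 11(a), then Lemma 11(c) with $\eta=\tau^{\otimes n}$:

$$
\begin{aligned}
\theta\log|\Lambda'|+nf(B,\rho)&=f(Z,e^{K'}\otimes\rho^{\otimes n})\\
&\ge f(V^\dagger ZV,e^K\otimes I)\\
&\ge f(nT-\theta K,e^K)-n\theta D(\tau\|\rho).
\end{aligned}
$$

Therefore $k(n)\le\theta\|K\|+\theta\log|\Lambda'|=O(\log n)$. For $0\le s\le n$, convexity gives

$$
k(s)\le(1-s/n)\,k(0)+(s/n)\,k(n).
$$

Letting $n\to\infty$ yields $k(s)\le k(0)$ for every $s\ge0$.

*Step 2: transfer the bound to $\sigma$.* The isometry $W=\sum_a|a\rangle\otimes\Pi_a$ satisfies $(e^K\otimes I)W=WR$. Set

$$
X=W^\dagger\big((T-\lambda I)\otimes E\big)W=\sum_\omega b_\omega E_\omega-\lambda E_0 .
$$

Let $e_1,\dots,e_N\ge0$ be the eigenvalues of $E$. For $s\ge0$, combining (B3), Lemma 11(a) and (B1) gives

$$
s\operatorname{Tr}(\sigma X)-c\le f(sX,R)\le f\Big(\bigoplus_{j=1}^N\big(se_j(T-\lambda I),e^K\big)\Big)\le k(0)+\theta\log N .
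$$

Since $s$ is arbitrary, $\operatorname{Tr}(\sigma X)\le0$. Dividing by $\operatorname{Tr}(\sigma E_0)$ proves the claim. ∎

### 3. Proof of Theorem 10

Let $\mathcal N$ be the set of $g\in\mathcal G$ such that $\mathcal L^g\le f$ on all full-rank pairs. It is compact by Lemma 3. Fix a full-rank pair $(A,\rho)$ of dimension $d$. We first find an element of $\mathcal N$ that attains $f(A,\rho)$. The chain-rule argument in Step 3 follows the measurement-based de Finetti method of [16].

*Step 1: a supporting state on many copies.* Put $R=\rho^{\otimes m}$, and let $\sigma$ be a subgradient of the finite convex function $f(\cdot,R)$ at $A^{(m)}$. Monotonicity gives $\sigma\succeq0$, and the shift property gives $\operatorname{Tr}\sigma=1$. Thus (B3) holds with

$$
c=\operatorname{Tr}(\sigma A^{(m)})-mf(A,\rho).
$$

Insert $X=\theta\log(\sigma_0+\varepsilon I)-\theta\log R$ into (B3), where $\sigma_0$ is the pinching of $\sigma$. This $X$ commutes with $R$, so $\operatorname{Tr}(\sigma X)=\operatorname{Tr}(\sigma_0X)$. Using (B2) and letting $\varepsilon\to0$ gives $c\ge\theta D(\sigma_0\|R)$. Hence

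$$
mf(A,\rho)\le\operatorname{Tr}(\sigma A^{(m)})-\theta D(\sigma_0\|R). \tag{B4}
$$

*Step 2: a hidden time.* Let $F$ be the set of positive differences of elements of $\Lambda_{m+1}$. With independent fair bits $\xi_\omega\in\{0,1\}$, define

$$
t=\sum_{\omega\in F}\frac{\pi}{\omega}\,\xi_\omega .
$$

Then $\mathbb E e^{i\omega t}=0$ whenever $|\omega|\in F$. In particular, the state $\sigma(t)=R^{-it}\sigma R^{it}$ has mean $\sigma_0$.

Fix a finite measurement $\{M_y\}$ whose effects span the Hermitian operators on one copy. Apply it to every copy of $\sigma(t)$, obtaining outcomes $Y_1,\dots,Y_m$. Since $\sigma(t)\preceq|\Lambda_m|\sigma_0$, the probability of an outcome string given $t$ is at most $|\Lambda_m|$ times its unconditional probability. The chain rule for mutual information therefore gives

$$
\sum_{k=1}^m I(t:Y_k\mid Y_{<k})=I(t:Y_1,\dots,Y_m)\le d\log(m+1). \tag{B5}
$$

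For a history $h=(y_1,\dots,y_{k-1})$ of positive probability, put $E=M_{y_1}\otimes\cdots\otimes M_{y_{k-1}}\otimes I$. Lemma 12 associates with $E$ a function $g_h\in\mathcal N$. We have

$$
\Pr(h\mid t)=\sum_{\omega'}e^{i\omega't}\operatorname{Tr}(\sigma E_{\omega'}).
$$

If $\omega$ is a frequency of $\rho$ and $\omega'$ is a frequency of $R$, then $|\omega'-\omega|\in F\cup\{0\}$. Bayes' rule thus gives $\mathbb E[e^{-i\omega t}\mid h]=g_h(\omega)$. For $A(t)=\rho^{-it}A\rho^{it}$, it follows that

$$
\mathbb E[A(t)\mid h]=A^{g_h}. \tag{B6}
$$

*Step 3: reduction to one copy.* Expand $A(t)=\sum_y\alpha(t,y)M_y$ with real coefficients $|\alpha(t,y)|\le C$, where $C$ depends only on $A$ and the measurement. The rotations of the state and observable cancel, so

$$
\operatorname{Tr}(\sigma A^{(m)})=\sum_{k=1}^m\mathbb E\,\alpha(t,Y_k).
$$

Let $\tau_h$ be the state of the $k$th copy of $\sigma_0$ conditioned on the history $h$. Then $\Pr(Y_k=y\mid h)=\operatorname{Tr}(\tau_hM_y)$. Under the product of the conditional laws of $t$ and $Y_k$, Eq. (B6) shows that $\alpha$ has mean $\operatorname{Tr}(\tau_hA^{g_h})$.

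Pinsker's inequality bounds the error made by passing to this product law. Summing over $k$ and using concavity of the square root together with (B5), we obtain

$$
\operatorname{Tr}(\sigma A^{(m)})\le\sum_{k=1}^m\mathbb E_{h=Y_{<k}}\operatorname{Tr}(\tau_hA^{g_h})+C\sqrt{2md\log(m+1)} . \tag{B7}
$$

Measuring the conditioning system cannot decrease quantum conditional entropy. The entropy chain rule therefore gives $S(\sigma_0)\le\sum_k\mathbb E\,S(\tau_h)$. Also $\operatorname{Tr}(\sigma_0\log R)=\sum_k\mathbb E\operatorname{Tr}(\tau_h\log\rho)$. Consequently,

$$
D(\sigma_0\|R)\ge\sum_{k=1}^m\mathbb E_{h=Y_{<k}}D(\tau_h\|\rho). \tag{B8}
$$

Substitute (B7) and (B8) into (B4) and apply Eq. (1):

$$
f(A,\rho)\le\max_{g\in\mathcal N}\mathcal L^g(A,\rho)+C\sqrt{\frac{2d\log(m+1)}m}.
$$

Letting $m\to\infty$ shows that this maximum equals $f(A,\rho)$.

*Step 4: one function for all pairs.* For each full-rank pair $x$, the set $\mathcal N_x=\{g\in\mathcal N:\mathcal L^g(x)=f(x)\}$ is nonempty and compact. Both $f$ and $\mathcal L^g$ are additive, and $\mathcal L^g\le f$ for $g\in\mathcal N$. Hence $\mathcal N_{xy}\subseteq\mathcal N_x\cap\mathcal N_y$. The sets $\mathcal N_x$ therefore have the finite intersection property, and any $g$ in their common intersection proves the theorem. ∎

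## Appendix C: Proof of Theorem 5

We use the following case of Fritz's comparison theorem. Write $\mathbb{TR}_+$ for the nonnegative reals with maximum as addition, and write $\sim$ for the equivalence relation generated by a preorder.

**Theorem 13 ([9, Theorem 8.6]).** *Let $\mathsf S$ be a commutative preordered semiring. Suppose that $u\ge1$ and that, for all nonzero $a\le b$, some $k\in\mathbb N$ satisfies $b\le u^ka$. Let $\|\cdot\|:\mathsf S\to\mathbb R_+$ be a surjective homomorphism with trivial kernel such that*

$$
a\le b\ \Longrightarrow\ \|a\|=\|b\|\ \Longrightarrow\ a\sim b .
$$

*Let $x,y$ be nonzero with $\|x\|=\|y\|$, and assume the following.*

- *$\phi(x)\le\phi(y)$, in the order of the target, for every nondegenerate monotone homomorphism $\phi$ with trivial kernel into $\mathbb R_+$, $\mathbb{TR}_+$, or either of these with reversed order. Nondegenerate means that $\phi(a)\ne\phi(b)$ for some $a\le b$.*
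- *$\Delta(x)\le\Delta(y)$ for every additive monotone $\Delta:\mathsf S\to\mathbb R$ with $\Delta(u)=1$ and $\Delta(ab)=\|a\|\Delta(b)+\Delta(a)\|b\|$.*

*Then, for every $\varepsilon>0$, we have $x^n\le u^{\lfloor\varepsilon n\rfloor}y^n$ for all sufficiently large $n$.*

In Theorem 5, item 2 implies item 3 by the axioms, and item 3 implies item 1 by Lemma 3. We now assume item 1 and prove item 2.

*Step 1: the semiring.* Let $\mathsf S$ consist of weighted pairs, including the zero-dimensional one, modulo the equivalence generated by unitary conjugation and by

$$
z\oplus(O,rR)\oplus(O,r'R)\equiv z\oplus(O,(r+r')R),\qquad r,r'>0.
$$

Direct sums and products respect this equivalence, so $\mathsf S$ is a commutative semiring. Give it the preorder generated by raising the observable, which is compatible with both operations. On normalized pairs this preorder is $\trianglelefteq$.

Set $\|(O,R)\|=\operatorname{Tr}R$ and $u=(1,1)$, and identify $r>0$ with $(0,r)$. Diagonalizing $R$ shows that $(cI,R)\equiv(\operatorname{Tr}R)u^c$. Every nonzero $a\in\mathsf S$ therefore satisfies

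$$
\|a\|u^{-k}\le a\le\|a\|u^k \tag{C1}
$$

for large $k$. Since $u$ is invertible, the structural hypotheses of Theorem 13 follow.

*Step 2: homomorphisms.* Let $\phi$ take values in $\mathbb R_+$ or $\mathbb{TR}_+$.

In the first case, its restriction to scalars is additive and nonnegative, so $\phi(r)=r$. In the second, that restriction is nondecreasing and equals one on positive rationals, so $\phi(r)=1$.

In both cases $c\mapsto\log\phi(u^c)$ is additive and nondecreasing, so it equals $\kappa c$ for some $\kappa\ge0$. If $\kappa=0$, then (C1) makes $\phi$ degenerate. Otherwise $f=\kappa^{-1}\log\phi$ satisfies the hypotheses of Theorem 10, with $\theta=1/\kappa$ in the first case and $\theta=0$ in the second. Item 1 now gives $\phi(x)\le\phi(y)$.

For targets with reversed order, compose with the order-reversing automorphism $\iota(O,R)=(-O,R)$. The required inequalities are then those of item 1 at negative tilt.

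*Step 3: derivations.* The Leibniz rule and monotonicity give $\Delta(1)=0$ and $\Delta(u^c)=c$. On a normalized commuting pair,

$$
\Delta\Big(\bigoplus_jp_ju^{c_j}\Big)=\sum_jp_jc_j+\Delta(1)=\sum_jp_jc_j .
$$

For a general full-rank pair, take the commuting $X\succeq O^{(n)}$ from Proposition 7. Jensen's inequality gives

$$
n\Delta(O,\rho)\le\operatorname{Tr}(\rho^{\otimes n}X)\le\mathcal L_\gamma(X,\rho^{\otimes n})\le n\mathcal L^c_\gamma(O,\rho)+\frac d\gamma\log(n+1).
$$

Divide by $n$, let $n\to\infty$, and then let $\gamma\downarrow0$. This yields $\Delta(O,\rho)\le\operatorname{Tr}(\rho O)$. The same argument for $-\Delta\circ\iota$ gives the opposite inequality. Thus $\Delta$ is the mean on normalized pairs, and $\Delta(x)\le\Delta(y)$ is item 1 at $\gamma=0$.

Theorem 13 now gives item 2.

*Step 4: strict inequalities.* If all inequalities in item 1 are strict, compactness of $\Omega$ gives $\delta>0$ such that item 1 holds for $u^\delta x$ and $y$. Apply item 2 with $\varepsilon=\delta$ and cancel $u^{\delta n}$.

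The assertion about proper closed subsets is proved at the end of Appendix D. ∎

## Appendix D: Proof of Theorem 4

Averages of admissible losses are admissible, so only existence and uniqueness of $\mu$ remain. By Proposition 6 it suffices to consider full-rank pairs. For such a pair $x$, define $\hat x\in C(\Omega)$ by $\hat x(L)=L(x)$.

### 1. Existence

This step follows the functional-analytic argument of [5, 10]. The functions $(\hat x-\hat y)/n$ form a rational vector space $\mathcal V$ containing all real constants. For admissible $\Phi$, set

$$
\ell\Big(\frac{\hat x-\hat y}n\Big)=\frac{\Phi(x)-\Phi(y)}n .
$$

Suppose $(\hat x-\hat y)/n\le(\hat z-\hat w)/m$. Applying the equivalence in Theorem 5 to $x^mw^n$ and $z^ny^m$ gives the same inequality between the proposed values of $\ell$. Hence $\ell$ is well defined and order preserving. It is also additive and fixes constants, so $|\ell(v)|\le\|v\|_\infty$.

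By continuity, $\ell$ extends to a real linear functional on the closure of $\mathcal V$. The Hahn–Banach theorem extends it to $C(\Omega)$ with norm one. Since $\ell(1)=1$, this extension is positive, and the Riesz representation theorem supplies $\mu$.

### 2. Uniqueness

The tilt is a continuous function on $\Omega$, because it can be read from the loss of a fair coin. Let $\Omega_+,\Omega_0,\Omega_-$ be the sets of positive, zero and negative tilt. The set $\Omega_0$ is a single point, the mean.

Suppose $\mu$ and $\mu'$ both represent $\Phi$. Let $\mathcal W$ be the closure of $\mathcal V$ in $L^1(\mu+\mu')$. It is a real vector space on which the two integrals agree. Define

$$
Jw=\mathbf 1_{\Omega_+}\max(w,0)+\mathbf 1_{\Omega_-}\min(w,0).
$$

For $v=\hat x-\hat y$ and $n\ge2$, consider the mixture $z_n=\frac1n\,x^n\oplus(1-\frac1n)\,y^n$. By Lemma 3,

$$
\frac{\hat z_n}n-\hat y=\frac1{n\gamma}\log\Big(\frac1ne^{n\gamma v}+1-\frac1n\Big),
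$$

with the usual limits at $\gamma=0,\pm\infty$. These functions lie in $\mathcal V$, are bounded by $\|v\|_\infty$, and converge pointwise to $Jv$. Thus $Jv\in\mathcal W$. Since $J$ is positively homogeneous and contracts $L^1$ distances, $J\mathcal W\subseteq\mathcal W$.

For bounded $w\in\mathcal W$ and a constant $c\ge\|w\|_\infty$,

$$
\mathbf 1_{\Omega_\pm}w=J(w\pm c)-J(\pm c)\in\mathcal W .
$$

In particular, $\mathbf 1_{\Omega_0}\in\mathcal W$. For continuous $w\in\mathcal W$, it follows that

$$
\max(w,0)=\mathbf 1_{\Omega_+}Jw-\mathbf 1_{\Omega_-}J(-w)+\mathbf 1_{\Omega_0}\max(w,0)\in\mathcal W,
$$

since the last term is a scalar multiple of $\mathbf 1_{\Omega_0}$.

The continuous functions in $\mathcal W$ thus form a vector lattice that contains the constants and separates points. By the lattice form of the Stone–Weierstrass theorem, they are dense in $C(\Omega)$. Hence $\mu=\mu'$. ∎

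### 3. No smaller closed family decides dominance

Suppose the equivalence in Theorem 5 held with a proper closed subset $\Omega'\subset\Omega$. The existence proof would then represent every admissible loss by a measure on $\Omega'$. A loss in $\Omega\setminus\Omega'$ is also represented by its own point mass, which contradicts uniqueness. ∎

## Appendix E: Relations to other loss functions

### 1. Proof of Corollary 8

Commuting pairs are closed under products and mixtures, and they separate tilts. The uniqueness argument of Appendix D therefore applies to them on $[-\infty,\infty]$. It shows that the values of $\Phi$ on commuting pairs determine the distribution of the tilt, which proves the first assertion.

For the lower bound, restrict Eq. (1) to states commuting with $\rho$. For these states $\operatorname{Tr}(\tau O^g)=\operatorname{Tr}(\tau O_0)$, and the restricted maximum is $\mathcal L_\gamma(O_0,\rho)$.

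For the middle bound, the commuting operator $X$ of Proposition 7 satisfies

$$
n\Phi(O,\rho)\le\Phi(X,\rho^{\otimes n})=\mathcal L_\gamma(X,\rho^{\otimes n}).
$$

Divide by $n$ and let $n\to\infty$. The last bound is the Golden–Thompson inequality. ∎

### 2. Proof of Corollary 9

Equation (1) and data processing for $D$ prove the inequality for $\mathcal L^c_\gamma$ when $0<\gamma\le\infty$. At $\gamma=0$ it is an equality. It therefore holds for mixtures of these losses.

Conversely, suppose $\Phi$ satisfies the inequality. So does $\Phi^\infty(O,\rho)=\lim_{s\to\infty}\Phi(sO,\rho)/s$. For $\rho\succ0$, dominated convergence gives

$$
\Phi^\infty(O,\rho)=\int_{\Omega_+}\lambda_{\max}(O^g)\,d\mu+\mu(\Omega_0)\operatorname{Tr}(\rho O)+\int_{\Omega_-}\lambda_{\min}(O^g)\,d\mu .
$$

First take $\rho=I/3$ and $O=\operatorname{diag}(-1,1,2)$. Let $\mathcal E$ swap the first two basis states with probability $1/2$. Then $\mathcal E(\rho)=\rho$ and $\mathcal E^\dagger(O)=\operatorname{diag}(0,0,2)$. The maximum and mean are unchanged, while the minimum rises. This forces $\mu(\Omega_-)=0$.

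Next take the qubit state $\rho_\omega$ of Eq. (2). For small $p>0$ we can write $\rho_\omega=p|+\rangle\langle+|+(1-p)\rho'$ with $\rho'$ a state. Let $\mathcal E$ prepare these two states from a classical bit with distribution $(p,1-p)$. The diagonal observable $\mathcal E^\dagger(\sigma_x)$ has mean zero and maximum one. Hence

$$
\mu(\Omega_+)\le\int_{\Omega_+}|g(\omega)|\,d\mu .
$$

The set $U_\omega\subseteq\Omega_+$ on which $|g(\omega)|<1$ therefore has measure zero. By Eq. (2), it consists of the losses in $\Omega_+$ whose value on $(\sigma_x,\rho_\omega)$ is strictly below that of $\mathcal L^c_\gamma$ at the same tilt. It is therefore open.

Any union of open null sets is null for a Radon measure. Thus, almost everywhere on $\Omega_+$, we have $|g(\omega)|=1$ for every $\omega$ simultaneously. Such a $g$ is a character, and Lemma 3 gives $\mathcal L^g_\gamma=\mathcal L^c_\gamma$. ∎
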